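# Building Edge-Connectivity over the Entire Range at Nearly Minimum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be a connected undirected graph with positive edge costs, in which no edge is owned initially and any number of copies of an edge may be bought. We seek nested multigraphs $H_1\subseteq H_2\subseteq\cdots$ such that each $H_k$ is $k$-edge-connected. We show that one such sequence is within a factor $1+O(\log k/k)$ of the optimum for all $k\ge2$, and that it obeys the degrees of a given fractional solution to the same accuracy. Each term is computable in polynomial time. For a single $k$, the factor $1+O(1/k)$ is known. Using irregularities of distribution, we prove that nested sequences cannot attain it. If both cost and degrees are controlled, the order $\log k/k$ is best possible. If only cost is counted, a factor $1+\Omega(\sqrt{\log k}/k)$ is unavoidable. The square root is tight for large targets: when an optimal fractional solution has denominator $Q$, the worst-case factor over the range $k\ge Q^2$ is $1+\Theta(\sqrt{\log Q}/k)$.

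## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, and let $c$ assign a positive rational cost to each edge. A *weighting* is a vector $z\in\boldsymbol R_+^E$, and an integer weighting is regarded as a multigraph. We write $z(F)=\sum_{e\in F}z(e)$ and $c(z)=\sum_e c(e)z(e)$. A *cut* is a nonempty proper subset $X$ of $V$. Its *size* is $d_z(X)=z(\delta(X))$, where $\delta(X)$ is the set of edges leaving $X$. The least size of a cut is the *edge-connectivity* $\lambda(z)$. Logarithms are to base 2, and all implied constants are absolute.

Let $\mathrm{OPT}_k$ be the least cost of an integer weighting with edge-connectivity at least $k$. Put $\tau=\min\{c(x)\mid\lambda(x)=1\}$, and call a minimizer *optimal*. Then $\mathrm{OPT}_k\ge k\tau$.

A *chain* is a sequence of integer weightings $H_1\le H_2\le\cdots$ with $\lambda(H_k)\ge k$ for all $k$. It describes a network that is strengthened repeatedly without discarding anything. Given $x$ with $\lambda(x)=1$, define the *cost excess* and the *degree excess* of $H_k$ over $x$ to be, respectively,

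$$\frac{c(H_k)}{c(x)}-k\qquad\text{and}\qquad\max_{v\in V}\frac{d_{H_k}(v)}{d_x(v)}-k .$$

When all pairs of vertices can be joined at the same cost, nesting is free, even if an initial graph is given. Naor, Gusfield and Martel [14] showed this for integer weights, and Cheng and Jordán [1] extended it to digraphs and to certain nonuniform demands. For real weights, Nagamochi and Ibaraki [12] described nested optimal solutions for the entire range of $k$ by $O(n\log n)$ cycles.

With general costs, research has concentrated on a single target $k$. Pritchard [16] conjectured that the factor $1+O(1/k)$ is achievable. Karlin, Klein, Oveis Gharan and Zhang [9] obtained $1+O(1/\sqrt k)$, and Hershkowitz, Klein and Zenklusen [6] proved the conjecture. Nutov and Cohen [15] and Kumar and Swamy [11] improved the constant, and [11] also treats degree bounds. In our terms, both excesses can be made $O(1)$ for one $k$. Adding up such solutions for the targets $1,2,3,\ldots$ gives a chain with excess $O(\sqrt k)$. We know of no better earlier bound for chains, and of no earlier lower bound that grows with $k$.

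This paper asks how much is lost by requiring the solutions to be nested. We first show that the loss is at most logarithmic.

**Theorem 1** *For every rational weighting $x$ with $\lambda(x)=1$, there is a chain whose cost excess and degree excess over $x$ are $O(\log(k+1))$ for all $k\ge1$. Each $H_k$ can be computed deterministically in time polynomial in the input size and $\log k$. In particular, if $x$ is optimal, then*
$$c(H_k)\le\bigl(1+O(\log(k+1)/k)\bigr)\mathrm{OPT}_k .$$

Theorem 1 combines the known type of rounding with a bisection of the range. One might expect a more careful schedule to remove the logarithm. Our main result shows that no schedule can.

**Theorem 2** *There is a constant $\gamma>0$ with the following property. For every sufficiently large power of two $Q$, there is an instance with $O(Q\log Q)$ vertices and an optimal $x$, with $Qx$ integral and $d_x(v)=1$ for all $v$, such that for every chain and every integer $k_0\ge1$:*

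(i) *some $k\in[k_0,k_0+Q]$ has cost excess at least $\gamma\sqrt{\log Q}$;*

(ii) *some $k\in[k_0,k_0+Q]$ has cost excess or degree excess at least $\gamma\log Q$.*

Take $k_0=Q$. Then (ii) shows that the joint bound in Theorem 1 is best possible. Since $\mathrm{OPT}_k=(k+O(1))\tau$, part (i) gives
$$c(H_k)\ge\bigl(1+\Omega(\sqrt{\log k}/k)\bigr)\mathrm{OPT}_k$$
for some $k\in[Q,2Q]$. Thus the nested version of Pritchard's conjecture is false, whatever the running time. The proof forces the order of purchases to behave like an evenly distributed sequence of points, which the discrepancy theory of Roth [17], Schmidt [18] and Halász [5] forbids.

The different orders in (i) and (ii) reflect a real difference between the two problems.

**Theorem 3** *Let $\lambda(x)=1$, and let $Qx$ be integral for an integer $Q\ge2$. There is a chain whose cost excess over $x$ is $O(\log(k+1))$ for all $k\ge1$, and is $O(\sqrt{\log Q})$ for all $k\ge Q^2$.*

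Over the range $k\ge Q^2$, the worst-case cost excess is therefore $\Theta(\sqrt{\log Q})$. For cost alone and $k<Q^2$, we do not close the gap between $\sqrt{\log k}$ and $\log k$.

## 2 Preliminaries

For disjoint $X,Y\subset V$, let $E(X,Y)$ be the set of edges between them, and let $d_z(X,Y)=z(E(X,Y))$. Then

$$2d_z(X,Y)=d_z(X)+d_z(Y)-d_z(X\cup Y).\tag{1}$$

The function $\lambda$ is concave, and $\lambda(z+z')\ge\lambda(z)+\lambda(z')$. A cut $X$ *splits* a set $W$ if both $W\cap X$ and $W-X$ are nonempty. It *crosses* a cut $Y$ if it splits both $Y$ and $V-Y$.

Fix a vertex $r$. A family $\mathcal L$ of pairwise noncrossing cuts that avoid $r$ is laminar, so $\mathcal L\cup\{V\}$ forms a tree under inclusion. Let $S^+$ denote the parent of $S\in\mathcal L$. A *side set* of $S$ is a subset of $E(S,S^+-S)$. A *control system* on $\mathcal L$ consists of the sets $\delta(S)$, $S\in\mathcal L$, together with at most three side sets for each $S$.

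An edge is *fractional* in $z$ if its weight is not an integer. An edge set is *live* if it contains at least 16 fractional edges. The next lemma is a counting argument of the kind used in iterative rounding [7, 10], adapted to side sets.

**Lemma 1** *Suppose that $z$ has $f\ge1$ fractional edges. Let $\mathcal F$ be a family of live sets from a control system, each of integer weight in $z$. If their incidence vectors, restricted to the fractional edges, are linearly independent, then $|\mathcal F|<f$.*

**Proof:** Assume $\mathcal F\neq\emptyset$. Let $\mathcal L'$ consist of those $S$ for which $\delta(S)$ or a side set of $S$ belongs to $\mathcal F$. For each such $S$, the set $\delta(S)$ is live.

Consider the tree $\mathcal L'\cup\{V\}$. A node $U$ *owns* the ends of fractional edges that lie in $U$ but in none of its children. Charge to $U$ the set $\delta(U)$ and the side sets of its children, whenever they belong to $\mathcal F$.

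A leaf is charged at most once and owns at least 16 ends.

A node $U$ with exactly one child $S$ owns at least two ends per charge. Indeed, if a side set of $S$ belongs to $\mathcal F$, its fractional edges have ends in $S^+-S\subseteq U-S$. Then $U$ owns at least 16 ends and has at most four charges. Otherwise $\delta(S)\in\mathcal F$, and only $\delta(U)$ can be charged to $U$. If it is, the two incidence vectors differ by a nonzero $\{0,\pm1\}$-vector on the fractional edges, whose inner product with $z$ is an integer. This vector has at least two nonzero entries, and each corresponds to an edge with an end in $U-S$.

A node with $q\ge2$ children has at most $1+3q\le7(q-1)$ charges. If there are $\ell$ leaves, the numbers $q-1$ sum to $\ell-1$. The leaves and branching nodes together therefore have fewer than $8\ell$ charges, while the leaves own at least $16\ell$ ends. Hence $2|\mathcal F|<2f$. □

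In Section 5 we use the following standard form of the cactus theorem of Dinits, Karzanov and Lomonosov.

**Lemma 2** [2, 13] *Let $\lambda(x)=1$, and let $\mathcal L$ be the family of minimum cuts that avoid $r$ and cross no minimum cut. Certain members $U\in\mathcal L$, called circular, are partitioned by their children $A_1,\ldots,A_q$, $q\ge3$, in such a way that, with $A_0=A_{q+1}=V-U$,*
$$d_x(A_i,A_{i+1})=1/2\qquad(0\le i\le q),$$
*and there is no other weight between different parts. Every minimum cut that avoids $r$ and is not in $\mathcal L$ equals $A_i\cup\cdots\cup A_l$ for a circular $U$ and indices $1\le i<l\le q$ with $(i,l)\ne(1,q)$.* □

## 3 Constructing a Chain for All $k$

### 3.1 Rounding one weighting

The next lemma is essentially known, with better constants [6, 11, 15]. We give a short proof of the form that we need.

**Lemma 3** *From a rational weighting $x$, one can compute in deterministic polynomial time an integer weighting $z$ such that $\lfloor x\rfloor\le z\le\lceil x\rceil$ and*
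$$c(z)\le c(x),\qquad\lambda(z)\ge\lambda(x)-50,\qquad|d_z(v)-d_x(v)|\le16\quad(v\in V).$$

**Proof:** We maintain a laminar family $\mathcal L$. A cut is *free* if it avoids $r$, is not in $\mathcal L$, and crosses no member of $\mathcal L$.

**Procedure ROUND**$(x)$

1. Set $z:=x$, $t:=\lfloor\lambda(x)\rfloor$ and $\mathcal L:=\{\{v\}\mid v\ne r\}\cup\{V-r\}$.
2. Set $I(S):=[\lfloor d_x(S)\rfloor,\lceil d_x(S)\rceil]$ for each $S\in\mathcal L$.
3. **while** $z$ has a fractional edge **do**
   - Replace $z$ by a cheapest vertex of the polytope of all $z'$ satisfying

     (a) $\lfloor z\rfloor\le z'\le\lceil z\rceil$;

     (b) $d_{z'}(S)\in I(S)$ for every $S\in\mathcal L$ with $\delta(S)$ live in $z$;

     (c) $d_{z'}(X)\ge t$ for every free cut $X$.
   - As long as some free cut $X$ has $d_z(X)=t$, add it to $\mathcal L$ and set $I(X):=\{t\}$.
4. Output $z$.

The current $z$ always belongs to the polytope, so the cost never increases. Each iteration makes an edge integral or enlarges $\mathcal L$. Otherwise, the fractional coordinates of the vertex would be determined by tight constraints (b) alone, contrary to Lemma 1. Thus there are at most $|E|+2n$ iterations.

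A free cut is a union of at least two, but not all, children of a member of $\mathcal L$. By fixing two children inside the cut and one outside, we can separate over (c) with polynomially many minimum cut computations. Each iteration therefore takes polynomial time [4].

The size of $S\in\mathcal L$ lies in $I(S)$ up to and including the first moment, after $S$ joins $\mathcal L$, at which $\delta(S)$ is not live. Afterwards it changes by less than 16. This gives the degree bounds. It also shows that, at termination:

- every member added in step 3 has size at most $t+16$;
- every cut that crosses no member has size at least $t-16$.

Now let $X$ cross $S\in\mathcal L$, and let $W$ be either $S$ or $V-S$. Among the members of $\mathcal L$ and their complements, choose a minimal $W'\subseteq W$ that is split by $X$. Both $W'$ and its complement have at least two vertices, so one of them was added in step 3. Hence $d_z(W')\le t+16$.

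The sets $A=W'\cap X$ and $B=W'-X$ cross no member. Indeed, every member has a side that is disjoint from $W'$, equal to $W'$, or properly contained in $W'$. In the last case that side lies in $A$ or in $B$, by minimality. So (1) gives $d_z(A,B)\ge(t-48)/2$.

The two choices of $W$ yield disjoint subsets of $\delta(X)$. Therefore $d_z(X)\ge t-48$. □

### 3.2 Bisection of the range

**Lemma 4** *Let $u\le w$ be integer weightings, let $T\ge1$ be an integer, and put $x_j=u+(j/T)(w-u)$. There are integer weightings $u=z_0\le z_1\le\cdots\le z_T=w$ such that, with $\beta_j=50(2+\lceil\log(j+1)\rceil)$,*
$$c(z_j)\le c(x_j),\qquad|d_{z_j}(v)-d_{x_j}(v)|\le\beta_j\quad(v\in V),$$
$$\lambda(z_j)\ge(1-j/T)\lambda(u)+(j/T)\lambda(w)-\beta_j .$$
*Each $z_j$ is obtained by at most $\lceil\log T\rceil$ calls of ROUND.*

**Proof:** Start with the interval $[0,T]$. Given an interval $[a,b]$ with $b-a\ge2$, put $m=\lfloor(a+b)/2\rfloor$. Let $z_m$ be the result of ROUND applied to

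$$\frac{b-m}{b-a}\,z_a+\frac{m-a}{b-a}\,z_b,\tag{2}$$

and continue with $[a,m]$ and $[m,b]$. Since $z_a$ and $z_b$ are integral, $z_a\le z_m\le z_b$. The cost bound follows by induction.

Let $e_j$ be the least nonnegative number that can replace $\beta_j$ in the other two bounds. Then $e_0=e_T=0$. By Lemma 3 and the concavity of $\lambda$, the number $e_m$ exceeds the corresponding average of $e_a$ and $e_b$ by at most 50.

For $a=0$ this gives $e_m\le e_b/2+50$. So $e_j\le100$ at the indices $T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\ldots$. Any other $j$ lies between two consecutive such indices, which are at most $j+1$ apart. It is reached after at most $\lceil\log(j+1)\rceil$ further bisections. □

**Proof of Theorem 1:** For $i\ge0$, put $T_i=2^{2^i}$ and $w_i=\mathrm{ROUND}(T_ix)$. Apply Lemma 4 to $0\le w_i$ with $T=T_i$, obtaining weightings $z^{(i)}_l$. For $j=T_0+\cdots+T_{i-1}+l$ with $0\le l\le T_i$, define

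$$z_j=w_0+\cdots+w_{i-1}+z^{(i)}_l .$$

This sequence is nondecreasing, and $c(z_j)\le j\,c(x)$. The errors in connectivity and in degrees are at most $50(i+1)+\beta_l$. Hence, for $j\ge1$,

$$\lambda(z_j)\ge j-O(\log(j+1)),\qquad d_{z_j}(v)\le j\,d_x(v)+O(\log(j+1)).$$

For a sufficiently large integer constant $C$, the weightings $H_k=z_{k+C\lceil\log(k+1)\rceil}$ form a chain. Both excess bounds follow, because $d_x(v)\ge1$.

We have $T_i=T_{i-1}^2\le j^2$ for $i\ge1$. So computing $H_k$ takes $O(\log(k+1))$ calls of ROUND on inputs of polynomial size. □

## 4 Lower Bounds over the Entire Range

This section proves Theorem 2. We construct an instance with $N$ *long* edges, each of which should be bought at the same slow rate. A sequence of minimum cuts compares every suffix of the long edges with three *short* edges. Gadgets of small cost fix the rates of the short edges. Small excess then forces all suffixes to be bought at the correct rates simultaneously.

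The obstruction is the following discrete form of theorems of Halász [5] and Schmidt [18]. We write $\langle F\rangle$ for the average of a function $F$ over its domain.

**Lemma 5** *Let $M=2^p$ with $p\ge5$, and let $Z$ be a multiset of at most $3M$ points of $\{0,\ldots,M-1\}^2$. Let $F$ be a real function on this grid such that, whenever $u<u'$ and $v<v'$,*

$$
\begin{aligned}
&F(u',v)-F(u,v)-F(u',v')+F(u,v')\\
&\qquad=\bigl|Z\cap\bigl((u,u']\times(v,v']\bigr)\bigr|-\frac{(u'-u)(v'-v)}{2M}.
\end{aligned}\tag{3}
$$

*Then $\langle|F|\rangle=\Omega(\sqrt p)$ and $\langle F\rangle-\min F=\Omega(p)$.*

**Proof:** See Appendix. □

### 4.1 Bundles and ladders

A *fractional tour* is a weighting $y$ with $\lambda(y)\ge2$ and $d_y(v)=2$ for all $v$. We allow parallel edges during the construction. Two operations preserve fractional tours.

- *Pinching.* Choose edges of total weight 1, and subdivide all of them by one common new vertex.
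- *Expansion.* Partition the edges at a vertex into two classes of weight 1. Give the classes to two new vertices $v'$ and $v''$, and join these by edges of total weight 1.

After pinching, each cut either isolates the new vertex or is at least as large as a cut of the old graph. After expansion, consider a cut $X\ne\{v'\}$ that contains $v'$ but not $v''$. Removing $v'$ from $X$ does not increase its size, and gives a cut of the old graph.

We use these operations to build two gadgets.

A *bundle* replaces an edge $ab$ of weight 1 by a sequence $a,m',m,s,s',b$. The vertices $s$ and $s'$ are joined by two or three *bundle edges* of total weight 1. The other consecutive vertices are joined by edges of weight 1. This takes one pinching and three expansions. Further bundles can be placed on $am'$.

A *ladder* joins two edges $f$ and $f'$ of weights $u$ and $1-u$. It is the exclusive-or gadget of Garey, Johnson and Tarjan [3], used here with fractional weights. Subdivide each edge by four vertices into a *rail*. Give the rails the weights

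$$(u,\,1-u,\,u,\,1-u,\,u)\qquad\text{and}\qquad(1-u,\,u,\,1-u,\,u,\,1-u).$$

Join corresponding subdivision vertices by a *rung*, which is a path of two edges of weight 1.

To obtain a ladder from our operations, pinch $f$ and $f'$, and expand the new vertex into four vertices in a row. Then expand each of these into two rail vertices joined by an edge, and pinch that edge. Thus both gadgets preserve fractional tours.

Now let $z$ be any weighting of a graph containing these gadgets, with $\lambda(z)\ge2t$. Put $\xi(X)=d_z(X)-2t\ge0$. For every cut $W$, the weight of the edges inside $W$ is

$$\frac12\Bigl(\sum_{v\in W}d_z(v)-d_z(W)\Bigr)\le(|W|-1)t+\frac12\sum_{v\in W}\xi(v).\tag{4}$$

**Lemma 6** *Let $\sigma$ be the sum of $\xi(v)$ over the new vertices of a gadget.*

(i) *In a bundle, the bundle edges at $s$ have total $z$-weight $t\pm O(\sigma)$.*

(ii) *In a ladder, let $z_0,\ldots,z_4$ and $z'_0,\ldots,z'_4$ be the $z$-weights along the rails. Then $z_0,z_2,z_4$ differ by $O(\sigma)$, as do $z'_0,z'_2,z'_4$, and $z_2+z'_2=t\pm O(\sigma)$.*

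**Proof:** By (4), an edge between two new vertices has weight at most $t+\sigma/2$. The vertex $m$ of a bundle has just two edges, both of this kind, and their total weight is at least $2t$. So each has weight $t\pm O(\sigma)$. The degree of $s$ now gives (i).

For the same reason, every rung edge has weight $t\pm O(\sigma)$. Hence two consecutive rail edges have total weight $t\pm O(\sigma)$, which gives the first assertions of (ii).

Apply (4) to the six vertices of the first two rungs, and to those of the second and third rungs. This gives $z_1+z'_1\le t+O(\sigma)$ and $z_2+z'_2\le t+O(\sigma)$. The left sides add up to $2t\pm O(\sigma)$, which completes the proof. □

### 4.2 Fixing the rate of an edge

Let $N$ be a power of two. Suppose that an edge $f$ of a fractional tour $y$ has weight $u\in(0,1)$, a multiple of $1/N$. The following procedure places its bundles on a specified *host* edge of weight 1. When an edge has already been subdivided by ladders, the next ladder is attached to the last segment of its path.

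**Procedure PIN**$(f)$

1. **if** $u<1/2$ **then** create a bundle with weights $(1-u,u)$, join its first edge $f'$ to $f$ by a ladder, and call PIN$(f')$.
2. **if** $u>1/2$ **then** create a bundle with weights $(1-u,1-u,2u-1)$, join each of its first two edges to $f$ by a ladder, and call PIN on its third edge.
3. **if** $u=1/2$ **then** create a bundle with weights $(1/2,1/2)$, join both edges to $f$ by ladders, and stop.

Case 1 is always followed by case 2, and case 2 halves the denominator. So there are $O(\log N)$ calls, each creating $O(1)$ vertices. Give every vertex created at recursion depth $h\ge0$ the *mass* $\mu(v)=(3/4)^h$. The total mass is $O(1)$.

The first, third, fifth, … segments of a subdivided edge are its *main segments*. They include the last segment, and they retain the original $y$-weight.

**Lemma 7** *If $\lambda(z)\ge2t$, then every main segment of $f$ has $z$-weight*
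$$tu\pm O\Bigl(\sum_v\mu(v)\xi(v)\Bigr),$$
*where the sum is over the vertices created by PIN$(f)$.*

**Proof:** Let $f_h$ be the edge treated at depth $h$, and let $u_h$ be its $y$-weight. Let $\varepsilon_h$ be the maximum of $|z(e)-tu_h|$ over its main segments $e$. Let $\sigma_h$ be the sum of $\xi(v)$ over the vertices created at depths $h-1$, $h$ and $h+1$. Each edge involved at depth $h$ carries at most three ladders, all created at these depths. By Lemma 6, the weights of its main segments differ by $O(\sigma_h)$.

In case 1, Lemma 6(ii) gives $\varepsilon_h\le\varepsilon_{h+1}+O(\sigma_h)$.

In case 2, let $e$ and $e'$ be main segments of $f_h$ and $f_{h+1}$. Both parts of Lemma 6 give
$$2(t-z(e))+z(e')=t\pm O(\sigma_h).$$
Since $u_{h+1}=2u_h-1$, we get $\varepsilon_h\le\varepsilon_{h+1}/2+O(\sigma_h)$. In case 3, the same calculation gives $\varepsilon_h=O(\sigma_h)$.

Case 1 never occurs twice in succession, so $\varepsilon_0=O(\sum_h2^{-h/2}\sigma_h)$. The lemma follows from $2^{-1/2}<3/4$. □

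### 4.3 The instance

Put $N=Q/2$. Take a vertex $o$ and *blocks* $B_j=\{a_j,a'_j,b_j\}$ for $1\le j\le N$. For $1\le i\le N$, let $C_i$ be the Hamiltonian cycle

$$o,\quad a_1,a'_1,b_1,\ \ldots,\ a_{i-1},a'_{i-1},b_{i-1},\quad a_i,a'_i,\ \ldots,\ a_N,a'_N,\quad b_N,b_{N-1},\ldots,b_i,\quad o.$$

Start with the union of these cycles, and let $y$ be the average of their incidence vectors. It is a fractional tour. Each $a_ja'_j$ has weight 1, and each long edge $e_i=ob_i$ has weight $1/N$. The only edges between different blocks are the short edges

$$a'_ja_{j+1},\quad b_jb_{j+1},\quad b_ja_{j+1},\qquad\text{of weights}\quad\frac jN,\quad\frac jN,\quad1-\frac jN .$$

For each $j<N$, apply PIN to these three edges with host $a_ja'_j$, and add all new vertices to $B_j$. Let $G$ be the resulting graph, and keep the name $y$ for its fractional tour. It has $O(N\log N)$ vertices.

For $1\le j<N$, put $X_j=B_{j+1}\cup\cdots\cup B_N$. The set $\delta(X_j)$ consists of $e_{j+1},\ldots,e_N$ and the last segments of three short edges. Hence $d_y(X_j)=2$.

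Give mass $N$ to $o$, and mass 1 to each $a_j,a'_j,b_j$. Define the cost of an edge $e=vv'$ by

$$c(e)=\mu(v)+\mu(v')+|\{j\mid e\in\delta(X_j)\}|.$$

Then every weighting $z$ satisfies

$$c(z)=\sum_v\mu(v)d_z(v)+\sum_jd_z(X_j).\tag{5}$$

Put $x=y/2$. All cuts in (5) have size 1 in $x$, so $x$ is optimal and
$$\tau=\sum_v\mu(v)+N-1=O(N).$$
Also $Qx=Ny$ is integral.

**Proof of Theorem 2:** Consider a chain whose cost excess is at most $D$ throughout $[k_0,k_0+Q]$. We may assume $D\le\log Q$, since otherwise both conclusions hold.

Put $M=N/2$ and $t_0=\lceil k_0/2\rceil$. For $t_0\le t<t_0+M$, let $z_t=H_{2t}$ and define

$$\xi_t(X)=d_{z_t}(X)-2t,\qquad\eta_t(j)=\sum_{v\in B_j}\mu(v)\xi_t(v).$$

These quantities are nonnegative, and (5) gives

$$N\xi_t(o)+\sum_j\eta_t(j)+\sum_j\xi_t(X_j)\le D\tau=O(DN).\tag{6}$$

By Lemma 7, the three short segments in $\delta(X_j)$ have total weight $t(1+j/N)\pm O(\eta_t(j))$. Therefore

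$$\Delta(t,j):=\sum_{i>j}z_t(e_i)-t\Bigl(1-\frac jN\Bigr)=\xi_t(X_j)\pm O(\eta_t(j)).\tag{7}$$

For $0\le u,v<M$, put $F(u,v)=\Delta(t_0+u,v+1)$. For $u\ge1$, let $Z$ contain the point $(u,v)$ with multiplicity
$$z_{t_0+u}(e_{v+1})-z_{t_0+u-1}(e_{v+1}).$$
This is a nonnegative integer because we have a chain. Identity (3) follows from the definition of $\Delta$.

Every point of $Z$ raises the degree of $o$ by one. Since $\xi_t(o)=O(D)$ by (6), we have $|Z|\le2M+O(D)\le3M$ for large $Q$. Thus Lemma 5 applies.

By (6) and (7), $\langle|F|\rangle=O(D)$. Hence $D=\Omega(\sqrt{\log Q})$, which proves (i).

Suppose that the degree excess is also at most $D$. Then $\xi_t(v)\le D$ for all $v$. Each block has mass $O(1)$, so $\eta_t(j)=O(D)$ for every $j$. Now (7) gives $\min F\ge-O(D)$, and so $\langle F\rangle-\min F=O(D)$. Hence $D=\Omega(\log Q)$, which proves (ii). □

Part (i) also holds for the metric completion of $G$. Replacing each purchased edge by a fixed shortest path preserves cost and nesting, and does not decrease any cut.

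## 5 A Smaller Cost Excess for Large $k$

We now prove Theorem 3. Delete the edges with $x(e)=0$, and put $R=Qx$ and $p=\lceil\log Q\rceil$.

Once $Q$ copies of $R$ have been bought, only the minimum cuts of $R$ need attention. We shall make their rounding errors unbiased, so that the squares of the errors accumulate additively over the $p$ levels of bisection. We then repair the remaining deficiencies by buying some cheap edges early.

### 5.1 Unbiased rounding

**Lemma 8** *For every control system and every weighting $y$, there is a random integer weighting $z$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$ and expectation $y$, such that always $|z(C)-y(C)|\le16$ for every set $C$ of the system.*

**Proof:** Start with $z=y$. Consider the polytope defined by $\lfloor z\rfloor\le z'\le\lceil z\rceil$, and by $\lfloor y(C)\rfloor\le z'(C)\le\lceil y(C)\rceil$ for all sets $C$ live in $z$. It contains $z$. Replace $z$ by a random vertex whose expectation is $z$.

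By Lemma 1, this vertex has fewer fractional edges. Repeat until none is left. The weight of $C$ differs from $y(C)$ by at most 1 when $C$ ceases to be live, and it changes by at most 15 afterwards. □

### 5.2 Repair sets

Let $\mathcal L$ be the family in Lemma 2. Charging edges to their places in this hierarchy is familiar from work on the traveling salesman problem [8]. We define two kinds of *repair sets* $P$, each with a list $\mathcal M(P)$ of at most five edge sets.

- For each $S\in\mathcal L$, take $P=E(S,S^+-S)$, with $\mathcal M(P)=(\delta(S))$.
- For each circular $U$, write $F_i=E(A_i,A_{i+1})$ for $0\le i\le q$. For each $1\le i<q$, take $P=F_i$, with
$$\mathcal M(P)=\bigl(F_i,\ F_1,\ F_{q-1},\ \delta(A_1),\ \delta(A_q)\bigr).$$

Every repair set has $x(P)\ge1/2$, by (1) and Lemma 2. An edge lies in at most two repair sets of the first kind and one of the second. Hence the *prices* $\pi_P=4\sum_{e\in P}c(e)x(e)$ satisfy

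$$\sum_P\pi_P\le12c(x).\tag{8}$$

Let $P^-=\{e\in P\mid c(e)\le\pi_P\}$. The other edges of $P$ have total $x$-weight at most $1/4$, so $x(P^-)\ge1/4$.

Let $\mathcal C$ consist of all $\delta(S)$ with $S\in\mathcal L$, all repair sets of the second kind, and all sets $P^-$. It is a control system: $S$ has the side set $E(S,S^+-S)^-$, and if $S=A_i$ with $i<q$, it also has $F_i$ and $F_i^-$.

**Lemma 9** *There are integer weightings $0=y_0\le y_1\le\cdots$ with $y_{j+Q}=y_j+R$ that have the following property. Put*
$$e_j(C)=y_j(C)-jx(C),\qquad g_j(P)=\sum_{C\in\mathcal M(P)}|e_j(C)|.$$
*Then, for all $j$, we have $|e_j(C)|\le16p$ for every $C\in\mathcal C$, and*

$$c(y_j)+\sum_P\pi_P\lceil g_j(P)\rceil\le\bigl(j+O(\sqrt p)\bigr)c(x).\tag{9}$$

**Proof:** Define

$$\Psi(y,j)=c(y)-jc(x)+\frac1{\sqrt p}\sum_P\pi_P\sum_{C\in\mathcal M(P)}\bigl(y(C)-jx(C)\bigr)^2 .$$

This function is convex in $(y,j)$, and it vanishes at $(0,0)$ and $(R,Q)$. Under the rounding of Lemma 8, the expected cost is unchanged, and the expectation of each square rises by at most $16^2$. By (8), some outcome raises $\Psi$ by at most $O(c(x)/\sqrt p)$.

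Set $y_0=0$ and $y_Q=R$. Bisect $[0,Q]$ as in (2), choosing such an outcome at each midpoint. The resulting sequence is nondecreasing. There are at most $p$ levels, so $|e_j(C)|\le16p$ and, by convexity, $\Psi(y_j,j)\le O(\sqrt p)\,c(x)$.

Now (9) follows from (8) and the inequality $|a|\le a^2/\sqrt p+\sqrt p$. Extending the sequence by $y_{j+Q}=y_j+R$ preserves all the bounds. □

### 5.3 The chain

**Proof of Theorem 3:** Put $L=448p$. By Lemma 9, $\lceil g_j(P)\rceil\le80p$ and

$$(y_{j+L}-y_j)(P^-)\ge L/4-32p=80p .$$

For each $P$, choose an integer weighting $r_P\le y_{j+L}-y_j$ that is supported on $P^-$ and has total weight $\lceil g_j(P)\rceil$. Let $\hat y_j$ be $y_j$ plus the coordinatewise maximum of the $r_P$. By (9),

$$y_j\le\hat y_j\le y_{j+L},\qquad c(\hat y_j)\le\bigl(j+O(\sqrt p)\bigr)c(x).\tag{10}$$

We claim that $\lambda(\hat y_j)\ge j$ whenever $j\ge Q^2$. Let $X$ be a cut that avoids $r$.

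*Case 1: $X$ is not a minimum cut of $x$.* Since $R$ is integral, $d_R(X)\ge Q+1$. Therefore
$$d_{y_j}(X)\ge\lfloor j/Q\rfloor(Q+1)\ge\lfloor j/Q\rfloor Q+Q\ge j .$$

*Case 2: $X\in\mathcal L$.* Its size in $y_j$ is $j+e_j(\delta(X))$. The repair on $E(X,X^+-X)$ adds at least $|e_j(\delta(X))|$.

*Case 3: $X=A_i\cup\cdots\cup A_l$ as in Lemma 2.* Then $\delta(X)=F_{i-1}\cup F_l$, and at least one of these two sets is a repair set of the second kind. For $1\le h<q$, we have $y_j(F_h)=j/2+e_j(F_h)$. If both sets are of this kind, each is repaired to weight at least $j/2$.

If $i=1$, then
$$y_j(F_0)=j/2+e_j(\delta(A_1))-e_j(F_1).$$
So the total deficiency of $X$ is at most $g_j(F_l)$, which the repair on $F_l$ supplies. The case $l=q$ is symmetric. This proves the claim.

By (10), the weightings $\hat y_{Q^2},\hat y_{Q^2+L},\hat y_{Q^2+2L},\ldots$ are nested. The first equals $QR$, because all errors vanish at $j=Q^2$. Apply Lemma 4 between consecutive weightings with $T=L$, and between $0$ and $QR$ with $T=Q^2$. We obtain one nondecreasing sequence $z_j$ satisfying

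$$
\begin{array}{lll}
\lambda(z_j)\ge j-O(\log(j+1)),&c(z_j)\le j\,c(x)&(1\le j\le Q^2),\\[2pt]
\lambda(z_j)\ge j-O(\log L),&c(z_j)\le\bigl(j+O(\sqrt p)\bigr)c(x)&(j\ge Q^2).
\end{array}
$$

Let $H_k$ be the first $z_j$ with $\lambda(z_j)\ge k$. We have $\log L=O(\sqrt p)$, and $\sqrt p=O(\log j)$ for $j\ge Q^2$. Both asserted bounds follow. □

## 6 Concluding Remarks

We have shown that nesting with general costs needs only logarithmic excess, and that it cannot be done with bounded excess. The exact order is $\log k$ when cost and degrees are both controlled. For cost alone it is $\sqrt{\log Q}$ in the range $k\ge Q^2$. It remains open whether cost excess $O(\sqrt{\log(k+1)})$ is attainable for all $k$.

Our theorems start from the empty network. Lemma 4 also applies to an initial graph $u$ and any prescribed supergraph $w$, and it never uses an edge outside $w$. For example, the edges of a $K$-regular $K$-edge-connected graph can be ordered so that, for every $1\le k\le K$, some prefix is $k$-edge-connected and has maximum degree $k+O(\log(k+1))$.

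With an arbitrary initial graph, however, no bound tending to 1 with $k$ can hold uniformly relative to the optimal augmentation cost, even for real weights. Take vertices $o,u,v_1,v_2$ and initial edges $uv_1,uv_2$ of weight $K$. Allow only purchases of $ou$ at cost 1, and of $ov_1,ov_2$ at cost 2. The optimal costs for the targets $K$ and $2K$ are $K$ and $4K$. If the first solution buys weight $\alpha K$ on $ou$, then nested solutions have ratios at least $2-\alpha$ and $1+\alpha/4$. One of these is at least $6/5$.

## Appendix

We prove Lemma 5 by the Riesz product method of Halász [5].

For a dyadic interval $I$ of length at least 2, let $h_I$ equal $1$ on its first half and $-1$ on its second half. For a dyadic rectangle $W=I\times J$, put $h_W(u,v)=h_I(u)h_J(v)$.

Suppose that $W$ has $\alpha$ grid points. Group them into $\alpha/4$ quadruples by translating through half of each side. By (3),

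$$\Bigl|\sum_WFh_W\Bigr|\le\frac\alpha4\Bigl(|Z\cap W|+\frac\alpha{8M}\Bigr),\tag{11}$$

with equality if $Z\cap W=\emptyset$.

Put $\ell=p-4$. For $1\le a\le\ell$, partition the grid into dyadic rectangles with sides $2^a$ and $2^{p-3-a}$. There are $8M$ rectangles, each with $\alpha=M/8$, and at least $5M$ of them contain no point of $Z$. On each rectangle $W$, let $f_a=\pm h_W$, with the sign chosen so that $\sum_WFf_a\ge0$. An empty rectangle contributes $\alpha/256$. Hence

$$\langle Ff_a\rangle\ge\kappa:=2^{-9}.\tag{12}$$

Let $A\subseteq\{1,\ldots,\ell\}$ have smallest element $a$ and largest element $a+w$, where $w\ge1$. Put $f_A=\prod_{b\in A}f_b$.

Consider a dyadic rectangle $W=I\times J$ with sides $2^a$ and $2^{p-3-a-w}$. On $W$, we have $f_a=\pm h_I$ and $f_{a+w}=\pm h_J$, while the other factors are constant. So $f_A=\pm h_W$ there, and $\langle f_A\rangle=0$. Summing (11) over these rectangles, for which $\alpha=2^{-w}M/8$, gives

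$$|\langle Ff_A\rangle|\le\frac{\alpha}{4M^2}\Bigl(3M+\frac M8\Bigr)\le\frac{2^{-w}}8 .$$

For a complex number $\zeta$ with $|\zeta|\le1/2$, let $\Pi=\prod_{a=1}^{\ell}(1+\zeta f_a)$. Then $\langle\Pi\rangle=1$. Grouping the terms of order at least two by $a$ and $w$, we obtain

$$\Bigl|\langle F\Pi\rangle-\langle F\rangle-\zeta\sum_a\langle Ff_a\rangle\Bigr|\le\ell|\zeta|^2\sum_{w\ge1}(1+|\zeta|)^{w-1}\frac{2^{-w}}8\le\ell|\zeta|^2.\tag{13}$$

First take $\zeta=\mathrm i\kappa/(2\sqrt\ell)$. Since $f_a=\pm1$, we have $|\Pi|=(1+|\zeta|^2)^{\ell/2}\le2$. By (12) and (13),

$$3\langle|F|\rangle\ge\ell|\zeta|(\kappa-|\zeta|)\ge\kappa^2\sqrt\ell/4 .$$

Next take $\zeta=-\kappa/2$. Then $\Pi\ge0$ and $\langle\Pi\rangle=1$, so

$$\min F\le\langle F\Pi\rangle\le\langle F\rangle-\kappa^2\ell/4 .$$

These are the two assertions of the lemma. □
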